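# A Square-Root Law for Exact Learning from Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can the number of mistakes needed to learn a concept class change when independent uniform examples from $\{0,1\}^n$ are replaced by a random walk? We answer this for computationally unbounded learners and a walk that starts at a uniform point. For every class, the two optimal expected mistake bounds are within a factor $O(\sqrt n)$ of each other, although the walk takes $\Theta(n\log n)$ steps to mix. The factor $\sqrt n$ is attained in both directions. The upper bound follows from a general theorem on lazy reversible Markov chains that satisfy a logarithmic Sobolev inequality.

We also show that forcing an adversarial teacher to walk saves an unbounded learner at most a factor $O(\log n)$, and this too is tight. Finally, if one-way functions exist, then the square-root law fails for polynomial-time learners, who can lose a factor $\Omega(n/\log^2 n)$ from the random walk.

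## Abbreviations and Notations

| Symbol | Meaning |
|---|---|
| $\log$ | Natural logarithm |
| $X_n$ | $\{0,1\}^n$ |
| $M_{\rm O},\ M_{\rm RW}$ | Optimal mistake bounds in the Online and RWOnline models |
| $M_{\rm UR},\ M_{\rm URW}$ | Optimal expected mistake bounds in the UROnline and URWOnline models |
| $\mathrm{KL}$ | Relative entropy |
| $O,\ \Omega,\ \Theta$ | Bounds with absolute constants |

# Chapter 1. Introduction and Overview

## 1.1 Introduction

Correlation between successive examples can help a learner, because neighboring labels can be compared. It can also hurt, because a walk may be slow to reach the examples that reveal the target. Work on learning from random walk has mostly studied the first effect, for particular concept classes. Here we ask how large either effect can be for an arbitrary class, measured by the total number of prediction mistakes.

The natural guess is the mixing time, since a walk supplies one independent example per mixing period. On the hypercube the answer is roughly its square root.

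## 1.2 Learning Models

We use the four models of Bentov's thesis [B09]. At each trial the learner receives a point, predicts its label under an unknown target from a known class $C$, and is told the correct label. The models differ in how the points are chosen.

- **Online:** by an adversary.
- **RWOnline:** by an adversary who changes at most one bit per trial.
- **UROnline:** independently and uniformly.
- **URWOnline:** by a uniform random walk.

## 1.3 Previous Results

Bartlett, Fischer and Höffgen [BFH02] introduced the random walk mistake-bound models, following the Markovian learning model of Aldous and Vazirani [AV90].

The closest work is [B09], which contains two general comparisons. First, a UROnline learner that ignores its correct predictions can be converted into a URWOnline learner at a loss of $\tilde O(n)$ in the mistake bound. This is the best comparison between these two models that we know of. Second, RWOnline and Online have the same asymptotic mistake bound for classes with the *one variable override* property.

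In the other direction, Elbaz, Lee, Servedio and Wan [ELSW07] show that a random walk can make an intractable PAC problem tractable, if one-way functions exist. Ben-David, Kushilevitz and Mansour [BKM97] compare mistake bounds under several non-random ways of ordering the examples. For dependent data in general, the blocking method [Y94] loses a factor of the mixing time. Ziemann and Tu [ZT22] avoid this loss in square-loss regression, after a burn-in period and under a hypercontractivity assumption on the class. Our comparison assumes nothing about the class and counts all mistakes.

## 1.4 Our Results

Consider unbounded learners, and start the random walk at a uniform point. The table gives, up to constant factors, the maximum over all classes on $X_n$ of the row model's mistake bound divided by the column model's.

| | Online | RWOnline | UROnline | URWOnline |
|---|---|---|---|---|
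| **Online** | – | $\log n$ | $n$ | $n$ |
| **RWOnline** | $1$ | – | $n$ | $n$ |
| **UROnline** | $1$ | $\log n$ | – | $\sqrt n$ |
| **URWOnline** | $1$ | $1$ | $\sqrt n$ | – |

The two entries $\sqrt n$ are the main result. The entries $1$ and $n$ are elementary and are included for completeness.

The square root comes from two opposing limits. When the learner's error is about $2^{-k}$, a mistake carries about $k$ bits, which limits what can be lost by seeing the examples in a bad order. On the other hand, the walk lingers in a set of measure $2^{-k}$ for only $O(n/k)$ steps on average, which limits how much it can differ from independent sampling. The two limits meet at $k=\sqrt n$.

For polynomial-time learners, we show that the $\tilde O(n)$ loss in [B09] is optimal up to logarithmic factors, if one-way functions exist.

## 1.5 Outline

Chapter 2 gives definitions and three tools. Chapter 3 treats the adversarial walk. Chapter 4 proves the square-root law and its tightness, and Chapter 5 completes the table. Chapter 6 treats efficient learners, and Chapter 7 lists open questions. The appendices contain three supporting proofs.

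# Chapter 2. Definitions and Models

## 2.1 Mistake Bounds

Let $C$ be a class of at least two boolean functions on a finite set $X$. Learners are computationally unbounded except in Chapter 6. We take them to be defined on all labeled sequences, including those inconsistent with $C$.

For $X=X_n$, let $M_{\rm O}(C)$ and $M_{\rm RW}(C)$ be the least worst-case numbers of mistakes of a deterministic learner in the two adversarial models.

A *random teacher* draws an infinite sequence of points from a law known to the learner, independently of the target and of the learner. Its mistake bound is
$$M(C)=\inf_{\mathbf A}\ \max_{f\in C}\ \mathbb E[\text{total number of mistakes of }\mathbf A\text{ on }f],$$
where $\mathbf A$ ranges over randomized learners. All our random teachers eventually present every point. Considering the first point on which two fixed concepts differ gives $M(C)\ge1/2$, so additive constants can be absorbed.

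Independent uniform points define $M_{\rm UR}$. We define $M_{\rm URW}$ by the lazy walk, which starts at a uniform point and at each step resamples a uniformly chosen coordinate. Repeated points can be deleted or inserted by the learner, so the other holding probabilities in [B09] give the same value.

## 2.2 Markov Chains

More generally, let $|X|\ge2$, and let $P$ be a reversible chain on $X$ that is *lazy*, meaning $P(x,x)\ge1/2$. Let its stationary distribution satisfy $\mu(x)\ge2^{-n}$ for all $x$, where $n\ge2$ is an integer. Write $M_\mu$ for the mistake bound under independent draws from $\mu$, and $M_P$ for the bound under the stationary chain. The *distance* between concepts $f$ and $g$ is $\mu(f\ne g)$.

Put $\mathcal E(g)=\langle g,(I-P)g\rangle_\mu$. The chain has *log-Sobolev parameter* $R$ if every real function $g$ satisfies
$$\mathrm{Ent}(g^2):=\mathbb E_\mu\!\left[g^2\log\frac{g^2}{\mathbb E_\mu g^2}\right]\le R\,\mathcal E(g).$$
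We use two standard facts.

- This inequality implies $\mathrm{Var}_\mu(g)\le\frac R2\mathcal E(g)$ [DS96]. For a lazy chain it follows that $R\ge2$ and
$$\left|P^t(x,y)/\mu(y)-1\right|\le2^ne^{-2t/R}.\tag{2.1}$$
- The lazy walk on $X_n$ has parameter $R=2n$ [G75, DS96].

The next lemma is a form of the known link between log-Sobolev inequalities and capacity (cf. [BR03]). It is proved in Appendix A.

**Lemma 1.** If $\mu(Y)=a>0$, then the first $t$ points of the stationary chain all miss $Y$ with probability at most
$$\exp\!\left(-\frac{ta}{2R}\max\{1,\log(1/a)\}\right).$$

## 2.3 Separated Concepts

The following packing bound is in the spirit of [BI91].

**Lemma 2.** Let $0<\gamma\le1$. Suppose that, for every $t$, the first $t$ points of a random teacher miss any given set of measure at least $\eta$ with probability at most $e^{-\gamma t}$. If the members of $D\subseteq C$ have pairwise distances at least $\eta$, then
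$$\log|D|=O\big(M(C)\log(2/\gamma)\big).$$

**Proof.** Write $M=M(C)$, take a learner with at most $2M$ expected mistakes, and let $t=\lceil(2\log|D|+1)/\gamma\rceil$. With probability more than $3/4$, the first $t$ points distinguish all pairs in $D$. With probability at least $1/2$, the number of mistakes averaged over $D$ is at most $4M$. Fix points and coins for which both events hold.

At least half of the concepts in $D$ now cause at most $r=\lceil8M\rceil$ mistakes. Each is determined by the positions of its mistakes among the first $t$ trials. With $z=\gamma/4$,
$$\frac{|D|}2\le\sum_{j\le r}\binom tj\le z^{-r}e^{zt}\le(4/\gamma)^r\sqrt{e|D|}.\qquad\square$$

## 2.4 Guided Learners

**Definition 1.** A *guided learner* faces a random teacher for a fixed number of trials. During the run it receives a bounded number of messages, from finite sets, sent by a randomized *helper*. The helper knows the target, the examples and the learner's coins.

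Before each message, the learner specifies a *default* distribution $q$ for it, using only what it has seen so far. Let $p$ be the true distribution of the message given the target, the examples, the learner's coins and the earlier messages. The message *costs* $\mathrm{KL}(p\|q)$. The *charge* on a target is the expected number of mistakes plus the expected total cost.

A message $z$ always costs at most $\mathbb E_p\log(1/q(z))$. It costs much less if $p$ is close to $q$, and we will need this.

**Lemma 3.** For every guided learner there is an ordinary learner whose expected number of mistakes, over the same trials and on each target, is at most twice the charge.

This is the randomized Weighted Majority algorithm [LW94] with the relative entropy analysis of [FS99]. The proof is in Appendix B.

# Chapter 3. RWOnline versus Online

Without the one variable override property, an adversary can lose by having to walk. We show that it never loses much. The proof uses experts that guess the mistakes of a simulated learner, as in [AL99, BPS09].

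**Theorem 1.** Every class $C$ on $X_n$, $n\ge2$, satisfies $M_{\rm O}(C)=O(\log n)\,M_{\rm RW}(C)$. For $1\le q\le\sqrt n$, the parities of exactly $q$ variables have $M_{\rm RW}\le q+1$ and $M_{\rm O}\ge M_{\rm UR}=\Omega(q\log n)$.

**Proof.** Let $\mathbf A$ make at most $m$ mistakes on every walk. We define an expert that has an advice string and stores a labeled walk, initially empty.

Given a point $x$, the expert extends its walk to $x$ by a fixed path of at most $n$ new points. It runs $\mathbf A$ along the extension, treating each prediction as correct, and outputs the prediction at $x$. If this output is right, it discards the extension. Otherwise it reads from the advice the positions at which $\mathbf A$ errs on the correctly labeled extension, followed by a stop symbol. These positions determine the true labels, and the expert keeps the extension with those labels.

With the correct advice, each mistake of the expert adds at least one mistake of $\mathbf A$ to the stored walk. So this expert makes at most $m$ mistakes and reads at most $2m$ symbols from an alphabet of size $n+1$. Given $N$ experts, one of which makes at most $m$ mistakes, deterministic Weighted Majority makes $O(m+\log N)$ mistakes [LW94]. Taking $N=(n+1)^{2m}$ proves the first claim.

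For parities, predict that the label changes exactly when a variable already known to be relevant is flipped. Every mistake after the first trial reveals a new relevant variable. The lower bound follows from Lemma 2 with $\eta=\gamma=1/2$ and $|D|=\binom nq$. $\square$

# Chapter 4. URWOnline versus UROnline

## 4.1 The Square-Root Law

**Theorem 2.** Let $P$ be a lazy reversible chain with log-Sobolev parameter $R$ and stationary probabilities $\mu(x)\ge2^{-n}$, $n\ge2$. For every class $C$,
$$\max\left\{\frac{M_P(C)}{M_\mu(C)},\ \frac{M_\mu(C)}{M_P(C)}\right\}=O\big(\sqrt R+\log n\big).$$

**Corollary 1.** For every class on $X_n$, the bounds $M_{\rm UR}$ and $M_{\rm URW}$ are within a factor $O(\sqrt n)$ of each other.

We first put the two teachers in a common form. Set
$$\tau=\lceil100nR^2\rceil,\qquad L=\tau^2,\qquad T=4^nL.$$
Then $\log T\le\tau$ and $2\tau/R\ge5n+6\log\tau$, so (2.1) gives
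$$\left|P^t(x,y)/\mu(y)-1\right|\le T^{-3}\qquad(t\ge\tau).\tag{4.1}$$

A *block law* is a distribution $\mathcal B$ on $X^L$ whose $L$ marginals all equal $\mu$. The corresponding teacher presents independent blocks from $\mathcal B$, one point per trial, and has mistake bound $M_{\mathcal B}$. The law $\mu^L$ gives $M_\mu$. Let $\mathcal W$ be the law of $L$ consecutive points of the stationary chain.

For all these teachers, and for the chain itself, **it suffices to bound the mistakes in the first $T$ trials.** Indeed, the first point of each group of $L$ trials equals a given $x$ with probability at least $2^{-n-1}$, conditionally on the earlier first points. After $T$ trials the expected number of unseen points is therefore at most $2^n\exp(-2^{n-1})\le1$. From then on the learner can memorize labels.

**Lemma 4.** $M_P(C)=\Theta(M_{\mathcal W}(C))$.

The proof is in Appendix C.

**Definition 2.** A block law is *$(K,\eta)$-spread* if a random block meets every set $Y$ with $\mu(Y)\le\eta$ with probability at least $L\mu(Y)/K$.

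The main step is that, on a class of small diameter, any spread law can simulate any other.

**Lemma 5.** Let $\mathcal B$ be $(K,\eta)$-spread and $\mathcal B'$ be $(K',\eta)$-spread, with $K,K'\ge2$. Let $D$ be a class of diameter at most $\eta$. Suppose that $\mathbf A$ makes at most $q$ expected mistakes on each $f\in D$ under $\mathcal B$. Then, for any fixed number of blocks from $\mathcal B'$, there is a guided learner with charge $O((KK'+\log L)\,q)$ on each $f\in D$.

Blocks from $\mathcal B'$ need not contain anything that resembles a block from $\mathcal B$. The learner therefore builds its own blocks for $\mathbf A$, around the points where its hypothesis has failed. It must also supply blocks on which the hypothesis is right, since $\mathbf A$ may learn from correct predictions. It cannot recognize those blocks, but the helper can filter them by a bit that is close to its default.

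## 4.2 The Algorithm SIM(A)

Fix the coins of $\mathbf A$ in advance, and put $\rho=1/K'\le1/2$. The guided learner keeps a list $\sigma$ of labeled blocks that have been fed to $\mathbf A$. It works in rounds, one for each block of the teacher.

At the start of a round, let $m_g(\omega)$ be the number of mistakes that $\mathbf A$, having seen $\sigma$, would make on the block $\omega$ labeled by $g$. The learner chooses $h\in D$ to minimize $\Pr_{\omega\sim\mathcal B}[m_h(\omega)\ge1]$. The helper, who knows $f$, also knows
$$E=\{x:f(x)\ne h(x)\},\qquad N(\omega)=|\{j:\omega_j\in E\}|,$$
$$a=\Pr_{\omega\sim\mathcal B}[N(\omega)\ge1],\qquad \bar m=\mathbb E_{\omega\sim\mathcal B}\,m_f(\omega).$$

If $N(\omega)\ge1$, then at the first position in $E$ the algorithm $\mathbf A$ errs under one of the labelings $f,h$. The choice of $h$ therefore gives $a\le2\Pr[m_f\ge1]$. Since also $\mu(E)\le\eta$, we have
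$$a\le2\bar m,\qquad L\mu(E)\le Ka.\tag{4.2}$$

The helper uses a randomized *selection rule*. Given $\omega'\sim\mathcal B'$, the rule selects either nothing or a position $I$ with $\omega'_I\in E$, in such a way that
$$\Pr[\text{a position is selected and }\omega'_I=x]=\rho L\mu(x)\qquad(x\in E).\tag{4.3}$$
To see that such a rule exists, give each $x\in E$ a supply $\rho L\mu(x)$ and each block $\omega'$ a capacity $\mathcal B'(\omega')$. Allow $x$ to send flow to the blocks that contain it. For every $Y\subseteq E$, the blocks meeting $Y$ have total capacity at least $\rho L\mu(Y)$, because $\mathcal B'$ is spread. By the max-flow min-cut theorem, some flow $\phi$ uses all the supply. Given $\omega'$, select a position holding $x$ with probability $\phi(x,\omega')/\mathcal B'(\omega')$.

> **One round of SIM(A)**
>
> 1. Predict according to $h$ throughout the teacher's block $\omega'$.
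> 2. For each $i\le L$, choose a uniform $j\le L$ and draw a block $\xi_i$ from $\mathcal B$, conditioned on its $j$th point being $\omega'_i$. Independently draw $\xi_0\sim\mathcal B$.
> 3. The helper applies the selection rule. If $I$ is selected, it decides to *report* with probability $1/N(\xi_I)$. It sends a flag saying whether there is a report.
> 4. If there is a report, the helper sends $I$, the positions where $\mathbf A$ errs on $\xi_I$ labeled by $f$, and a stop symbol. Recover the labels of $\xi_I$ and append it to $\sigma$.
> 5. Otherwise the helper sends an *accept* bit. The bit is $0$ if $N(\xi_0)\ge1$, and is $1$ with probability $p=\rho/(1-\rho a)$ if $N(\xi_0)=0$. If it is $1$, append $\xi_0$ to $\sigma$, labeled by $h$.

Figure 4.1: The guided learner SIM(A). Ill-formed messages are ignored.

## 4.3 Correctness of SIM(A)

Every appended block is labeled correctly, and $p\le2\rho\le1$. We claim that, given the previous rounds, each block $\omega$ is appended with probability exactly $\rho\mathcal B(\omega)$.

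By (4.3), the probability that some $I$ is selected and $\xi_I=\omega$ is
$$\sum_{x\in E}\rho L\mu(x)\cdot\frac1L\sum_{j:\,\omega_j=x}\frac{\mathcal B(\omega)}{\mu(x)}=\rho N(\omega)\mathcal B(\omega).$$
The factor $1/N(\omega)$ in step 3 cancels the multiplicity, as in the sampler of [KLM89]. This proves the claim when $N(\omega)\ge1$, and shows that a report occurs with probability $\rho a$. A block with $N(\omega)=0$ is appended with probability $(1-\rho a)\mathcal B(\omega)p=\rho\mathcal B(\omega)$, as required.

Thus $\mathbf A$ sees an initial segment of a sequence of independent $\mathcal B$-blocks, independent of its coins. Its conditional expected number of mistakes in a round is $\rho\bar m$. Hence
$$\mathbb E\sum_{\text{rounds}}\rho\bar m\le q.\tag{4.4}$$

## 4.4 Complexity of SIM(A)

We now specify the defaults and bound the expected charge of one round, given the previous rounds.

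**Predictions.** Step 1 makes $L\mu(E)$ mistakes in expectation.

**The flag.** If $h$ made no mistake on $\omega'$, there can be no report, and the default is "no report" with probability $1$. Otherwise the default is a fair bit. The expected cost is at most $L\mu(E)$.

**The report.** By default, each symbol is uniform over an alphabet of size $L+1$. A report on $\omega$ has $m_f(\omega)+2$ symbols. The expected cost is at most $\rho(\bar m+2a)\log(L+1)$.

**The accept bit.** By default, the bit is $1$ with probability $\rho$. With probability $a$ we have $N(\xi_0)\ge1$, and the cost is then $-\log(1-\rho)\le2\rho$. Otherwise $0\le p-\rho\le2\rho^2a$. Bounding relative entropy by the $\chi^2$-divergence, the cost in this case is at most
$$\frac{(p-\rho)^2}{\rho(1-\rho)}\le8\rho^3a^2\le2\rho a.$$
The expected cost of the bit is therefore at most $4\rho a$.

By (4.2), $L\mu(E)\le2KK'\rho\bar m$, so the four contributions sum to at most
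$$\big(4KK'+5\log(L+1)+8\big)\,\rho\bar m.$$
Summing over the rounds and applying (4.4) proves Lemma 5. $\square$

**Proof of Theorem 2.** Let $\eta=e^{-\sqrt R}/L$, and recall that $1-e^{-y}\ge y/2$ for $0\le y\le1$. It follows that $\mu^L$ is $(2,\eta)$-spread. By Lemma 1, a block from $\mathcal W$ meets a set $Y$ of measure at most $\eta$ with probability at least
$$1-\exp\!\left(-\frac{L\mu(Y)}{2\sqrt R}\right)\ge\frac{L\mu(Y)}{4\sqrt R}.$$
So $\mathcal W$ is $(4\sqrt R,\eta)$-spread.

Let $M$ be either $M_\mu(C)$ or $M_P(C)$. Let $\mathcal B$ be $\mu^L$ or $\mathcal W$ respectively, and let $\mathcal B'$ be the other law. By Lemma 4, some learner $\mathbf A$ makes $O(M)$ expected mistakes on $C$ under $\mathcal B$.

Choose a maximal subset of $C$ with pairwise distances at least $\eta/2$, and assign each concept to a nearest member of it. This partitions $C$ into classes of diameter at most $\eta$. Lemma 2 applies at distance $\eta/2$ with $\gamma=\eta/(4R)$, both to independent sampling and, by Lemma 1, to the chain. Since $\log L=O(\log n+\log R)$, the logarithm of the number of classes is $O((\sqrt R+\log n)M)$.

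The helper first names the class that contains $f$, against a uniform default. The learner then runs SIM(A) on that class. Since $KK'=8\sqrt R$, the total charge over $T$ trials is $O((\sqrt R+\log n)M)$. By Lemma 3 this bounds $M_{\mathcal B'}(C)$ up to a constant, and Lemma 4 completes the proof. $\square$

## 4.5 Tightness in Both Directions

**Theorem 3.** Let $n$ be sufficiently large, $k=\lfloor\sqrt n/12\rfloor$, and $1\le q\le2^k$. There are classes $C_1,C_2$ on $X_n$ with
$$M_{\rm UR}(C_1)\le3q,\qquad M_{\rm URW}(C_1)\ge qk/4,$$
$$M_{\rm URW}(C_2)\le2q,\qquad M_{\rm UR}(C_2)\ge qk/4.$$

The concepts consist of keys that can be discovered either all at once or bit by bit. Take pairwise disjoint nonempty sets $H_{ij}$ and $S_{iv}$, for $i\le q$, $j\le k$ and $v\in\{0,1\}^k$. For $u_1,\dots,u_q\in\{0,1\}^k$, let $f_u$ be the indicator of
$$\bigcup_iS_{iu_i}\ \cup\bigcup_{i,j:\,u_{ij}=1}H_{ij}.$$
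We call $\{f_u\}$ a *key class*. Write $Y\prec Z$ for the event that the examples reach $Y$ before $Z$.

**Lemma 6.** For a key class with any $q$ and $k$, under either random teacher on $X_n$:

(a) If $\Pr[H_{ij}\prec S_{iv}]\le p$ for all $i,j,v$, then $M\le q+qkp$.

(b) If $\Pr[S_{iv}\prec H_{ij}]\le1/4$ for all $i,j,v$, then $M\ge qk/4$.

**Proof.** (a) Predict $0$ unless the earlier labels force the value $1$. There is at most one mistake in $S_{iu_i}$, and the first visit to that set reveals $u_i$. There is at most one mistake in $H_{ij}$, and only if $H_{ij}\prec S_{iu_i}$.

(b) Choose $u$ uniformly and fix $i,j$. Consider a modified run in which $S_{iu_i}$ is labeled $0$. In that run, the prediction at the first visit to $H_{ij}$ is independent of $u_{ij}$, so it is wrong with probability $1/2$. The real run makes the same prediction unless $S_{iu_i}\prec H_{ij}$. It therefore errs there with probability at least $1/4$. Sum over $i$ and $j$. $\square$

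**Proof of Theorem 3.** Let $s=2k$ and $s<d\le3k$. A *subcube* will mean a set obtained by fixing the first $s$ coordinates. From the remaining coordinates form $d$ disjoint groups of size $\lfloor(n-s)/d\rfloor$; together they contain at least $n/2$ coordinates. A *fiber* is a set obtained by fixing the $d$ parities of these groups.

We use at most $2^s$ fibers, so their union has measure at most $1/2$. We remove this union from each subcube. Subcubes and fibers depend on disjoint coordinates, so each *trimmed* subcube has measure at least $2^{-s-1}$.

Let $Y$ be a trimmed subcube and $Z$ one of the fibers in use. We claim that
$$\Pr_{\rm UR}[Z\prec Y]\le2^{s-d+1},\qquad \Pr_{\rm URW}[Y\prec Z]\le2^{-s}+6\cdot2^{d-s}\,\frac sn.\tag{4.5}$$
The first probability is at most the ratio of the two measures, which gives the first bound.

For the second, note that the vector of parities is the lazy walk on $X_d$, slowed by a factor of at most $2$. It therefore has log-Sobolev parameter $4d$. By Lemma 1, the first $t$ points miss $Z$ with probability at most $\exp(-t2^{-d}/12)$. The expected number of steps needed to reach $Z$ is thus at most $12\cdot2^d$.

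Now run the walk in continuous time, resampling each coordinate independently at rate $1$. This preserves the order of visits, and the hitting time $\theta$ of $Z$ has mean at most $12\cdot2^d/n$. The untrimmed subcube containing $Y$ is entered at rate $2^{-s}s/2$, so it is reached by time $t$ with probability at most $2^{-s}(1+st/2)$. Its hitting time is independent of $\theta$. Substituting $t=\theta$ and taking expectations proves (4.5).

For $C_1$, take $d=s+\lceil\log_2k\rceil$. Let the $H_{ij}$ be distinct fibers and the $S_{iv}$ distinct trimmed subcubes, which is possible because $qk\le q2^k\le2^s$. The bounds in (4.5) are at most $2/k$ and $2^{-s}+24k^2/n\le1/4$ respectively. Apply Lemma 6(a) to UROnline and Lemma 6(b) to URWOnline.

For $C_2$, take $d=s+3$ and exchange the roles of fibers and trimmed subcubes. The bounds in (4.5) are now $1/4$ and $2^{-s}+96k/n\le1/k$. Apply Lemma 6(b) to UROnline and Lemma 6(a) to URWOnline. $\square$

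# Chapter 5. Random versus Adversarial Teachers

Clearly $M_{\rm URW}\le M_{\rm RW}\le M_{\rm O}$ and $M_{\rm UR}\le M_{\rm O}$. On a class of two concepts, all four bounds lie in $[1/2,1]$. This gives the entries $1$ of the table. The next theorem gives the entries $n$.

**Theorem 4.** Every class on $X_n$ satisfies $M_{\rm O}=O(n)\min\{M_{\rm UR},M_{\rm URW}\}$. For large $n$ and $1\le q\le2^{\lfloor n/4\rfloor}$, some class has $M_{\rm UR},M_{\rm URW}\le2q$ and $M_{\rm RW}\ge q\lfloor n/4\rfloor$.

**Proof.** The halving algorithm gives $M_{\rm O}\le\log_2|C|$. For the first claim, apply Lemma 2 with $D=C$, $\eta=2^{-n}$ and $\gamma=2^{-n}/(4n)$.

For the second, take a key class with $k=\lfloor n/4\rfloor$. Let the $H_{ij}$ be single points in $\{x_1=0\}$. Let the $S_{iv}$ be subsets of $\{x_1=1\}$ obtained by fixing the first $2k+1$ coordinates. With $t=n^34^k$, either random teacher satisfies
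$$\Pr[H_{ij}\prec S_{iv}]\le t2^{-n}+\exp\!\big(-t2^{-2k-1}/(4n)\big)\le1/k.$$
Lemma 6(a) gives both upper bounds. An adversary walking inside $\{x_1=0\}$ can visit all $qk$ points $H_{ij}$. Their labels are unconstrained, so it can force a mistake on each. $\square$

# Chapter 6. Limitations of Efficient Learners

The learners of Chapter 4 are inefficient, and under a standard assumption this cannot be avoided. As in [B94, ELSW07], we store the key of a pseudorandom function among the labels.

**Theorem 5.** If one-way functions exist, there is a class of polynomial-size circuits on $X_n$ with the following two properties.

1. Some UROnline learner with polynomial time per trial makes $O(n\log n)$ expected mistakes on every target.
2. For all large $n$, each URWOnline learner with polynomial time per trial makes $\Omega(n^2/\log n)$ expected mistakes on some target.

**Proof.** The assumption gives a pseudorandom family $F_w:X_n\to\{0,1\}$ with $n$-bit keys [GGM86, HILL99]. Let $G$ be an efficiently constructible $n\times m$ generator matrix of a binary code of dimension $n$ and distance at least $cm$, where $c>0$ is a constant and $m=\Theta(n)$ is a power of two. A padded subcode of a Justesen code will do [J72].

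No nonzero combination of the rows of $G$ is supported on fewer than $cm$ coordinates. Hence, for uniform $u\in\{0,1\}^m$, the key $Gu$ is uniform and independent of any fixed set of fewer than $cm$ bits of $u$ [CGH+85].

Divide $\{x_1=0\}$ into $m$ cells according to the next $\log_2m$ coordinates. Let $f_u$ equal $u_j$ on cell $j$, and equal $F_{Gu}$ on $\{x_1=1\}$. Independent examples visit every cell within $O(m\log m)$ expected trials, after which the learner knows $f_u$. This proves the first property.

For the second, consider the first $t=\lfloor cmn/(100\log_2m)\rfloor$ points of the walk. The expected number of cells visited is at most $1+t\log_2m/n\le cm/50$. Call the walk *good* if it visits fewer than $cm$ cells. It is good with probability at least $49/50$.

By Lemma 1, each point is visited with probability at least $t2^{-n}/12$. So the number $V$ of distinct visited points with $x_1=1$ satisfies
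$$\mathbb E[V\cdot\mathbf 1_{\rm good}]\ge t/24-t/50\ge t/50.$$

Given an efficient learner, construct a distinguisher as follows. It samples the walk and rejects if the walk is not good. Otherwise it labels the visited cells by independent random bits, labels the other points by its oracle, and runs the learner within its time bound. It accepts if the learner errs at a uniformly chosen trial.

With a truly random oracle, the acceptance probability is at least $1/100$. With oracle $F_w$ for a uniform key $w$, it is therefore at least $1/200$ for large $n$. On good walks, the latter experiment has exactly the distribution of learning $f_u$ for uniform $u$. Some target thus causes at least $t/200=\Omega(n^2/\log n)$ expected mistakes. $\square$

# Chapter 7. Open Questions

The classes of Theorem 3 were built for the purpose. We do not know whether a familiar class has a ratio $n^{\Omega(1)}$ between $M_{\rm UR}$ and $M_{\rm URW}$, in either direction. We also do not know whether the term $\log n$ in Theorem 2 is needed, or whether that theorem holds for a learner that knows $\mu$ and $R$ but not $P$.

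# Appendix A

We prove Lemma 1. We may assume $a<1$. Let $\lambda$ be the minimum of $\mathcal E(g)$ over functions $g$ that vanish on $Y$ and have $\mathbb E_\mu g^2=1$.

By laziness, $P$ is positive semidefinite. Its restriction $P_0$ to the complement of $Y$ therefore has norm $1-\lambda$. Testing on $\mathbf 1_{Y^c}$, and using $\langle g,Pg\rangle\ge(\mathbb Eg)^2$, gives $1-\lambda\ge1-a$. The probability of missing $Y$ is thus
$$\langle\mathbf 1_{Y^c},P_0^{t-1}\mathbf 1_{Y^c}\rangle\le(1-a)(1-\lambda)^{t-1}\le e^{-\lambda t}.$$

Let $g$ attain the minimum, with mean $b$ and variance $v=1-b^2\le R\lambda/2$. Cauchy–Schwarz gives $b^2\le1-a$, so $\lambda\ge2a/R$.

Next let $\psi=\mathbf 1_Y\log(1/a)-\log2$, so that $\mathbb Ee^\psi\le1$. The variational formula for entropy gives
$$R\lambda\ge\mathrm{Ent}\big((g-b)^2\big)\ge\mathbb E\big[(g-b)^2\psi\big]=(1-v)\,a\log(1/a)-v\log2.$$
The right side is at least $a\log(1/a)-2v\ge a\log(1/a)-R\lambda$. Hence $\lambda\ge a\log(1/a)/(2R)$. $\square$

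# Appendix B

We prove Lemma 3. Fix the target, the examples and the guided learner's coins. Let $\Pi$ be the true law of the message sequence $z$, and let $Q$ be its law when every message is drawn from its default. Let $\ell_t(z)$ indicate a mistake at trial $t$, and put
$$W_t=\mathbb E_Q\exp\Big(-\sum_{r\le t}\ell_r\Big).$$

At trial $t$, the ordinary learner samples the messages that precede the $t$th prediction from $Q$, reweighted by $\exp(-\sum_{r<t}\ell_r)$. It then predicts as the guided learner would. This uses only the points seen so far and the earlier labels.

If its error probability at trial $t$ is $\epsilon_t$, then $W_t=W_{t-1}(1-(1-1/e)\epsilon_t)$. Let $W$ be the final weight. By Jensen's inequality,
$$(1-1/e)\sum_t\epsilon_t\le-\log W\le\mathbb E_\Pi\sum_t\ell_t+\mathrm{KL}(\Pi\|Q).$$
By the chain rule, $\mathrm{KL}(\Pi\|Q)$ is the expected total cost of the messages. Averaging over the examples and coins proves the lemma. $\square$

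# Appendix C

We prove Lemma 4. As explained in Section 4.1, only the first $T$ trials need attention.

**From blocks to the chain.** Cut the first $T$ points of the chain into blocks of length $L$. By (4.1), the joint law of the odd blocks is within total variation distance $T^{-2}$ of independent $\mathcal W$-blocks. The same holds for the even blocks. Running a separate block learner on each sequence gives $M_P\le2M_{\mathcal W}+O(1)$.

**From the chain to blocks.** Let $\mathbf A$ make at most $q$ expected mistakes on the chain. We construct a guided learner for independent $\mathcal W$-blocks.

One copy of $\mathbf A$ predicts the first block, with at most $q$ expected mistakes. A second copy is then fed the first $U$ points of that block, where $U$ is uniform in $\{1,\dots,L\}$. When the first point of a later block arrives, the learner samples a *bridge*: $\tau$ intermediate points of the chain, conditioned to lead from the last point fed to this new point. It feeds the bridge to the second copy and then uses that copy to predict the new block.

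For each bridge point, the helper sends a bit saying whether the second copy errs there, which determines the label. By default this bit is $1$ with probability $1/T$. There are at most $T$ such bits. If $J$ is the number of mistakes on bridges, their expected total cost is at most $\mathbb E[J]\log T+2$.

Given $U$, the sequence fed to the second copy has length at most $2T$. By (4.1), it is within total variation distance $T^{-2}$ of the stationary chain. This copy therefore makes at most $q+2/T$ expected mistakes.

Any fixed position of the sequence lies on a bridge for at most $\tau$ of the $L$ values of $U$. Comparing with a true chain independent of $U$ gives
$$\mathbb E[J]\le q\tau/L+2/T.$$
Since $\tau\log T\le L$, the total charge is at most $3q+O(1)$. Lemma 3 now gives $M_{\mathcal W}=O(M_P)$. $\square$
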